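\documentclass{article}
\usepackage{times,natbib,amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{\emph{Sharp Convexity Radii for the Normal Likelihood\\ under the Matrix-Log Transformation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The negative log-likelihood of a $q$-dimensional normal sample is convex in $\Sigma^{-1}$ and geodesically convex in $\Sigma$, but it need not be convex in $\log\Sigma$. \cite{TY} gave a numerical counterexample, noted that conditions for convexity were lacking, and showed that the difficulty is harmless for orthogonally invariant penalties. We determine how far convexity in $\log \Sigma$ extends from a nonsingular sample covariance matrix $S_n$. Let $W=\Sigma^{-1/2}S_n\Sigma^{-1/2}$. In every dimension, the Hessian is positive definite whenever $\|W-I\|_F\le 1/\sqrt2$. Unless $S_n\propto I$, it is indefinite at some point with $\|W-I\|_F<1$. Both constants are the best possible over all $q$ and $S_n$. In the operator norm there is no dimension-free radius. The worst-case radius is asymptotic to $\pi/\log q$, and among matrices with condition number at most a large $\kappa$ it is of order $1/\log\min\{q,\log\log\kappa\}$. We also obtain uniqueness theorems for penalties which are convex in $\log\Sigma$ but have no invariance, when either the penalized deviance is at most $0.172$ or the Lipschitz constant of the penalty is below the sharp threshold $1$.
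\end{abstract}

\noindent
\textbf{Keywords:} matrix logarithm; operator convexity; penalized covariance matrices; Schur multiplier.

\section{Introduction and Motivation}

Let $S_n$ be a sample covariance matrix of order $q\ge2$. In terms of $A=\log\Sigma$, the normal negative log-likelihood gives the loss
\begin{equation}\label{eq:loss}
l(A)=\tr(e^{-A}S_n)+\tr A .
\end{equation}
Since $A$ ranges over all symmetric matrices, it is a convenient parameter on which to place a prior \citep{LH}, a linear model \citep{CLT}, a sparsity assumption \citep{Battey} or a penalty \citep{DT,Yu}. The drawback is that the exponential is not operator convex \citep{Kraus,Bhatia}, and so \eqref{eq:loss} need not be convex.

\cite{TY} avoid this difficulty for orthogonally invariant penalties. They prove that such a penalty is convex in $\log\Sigma$ exactly when it is geodesically convex. For $S_n>0$, the penalized loss then has a single critical point. Geodesically convex penalties are treated further by \cite{YT}. The argument does not cover general convex penalties or constraints on $\log\Sigma$, and for linear constraints \cite{Z} replaces the likelihood by a convex Bregman criterion. On the loss itself, Tyler and Yi report one counterexample to convexity, found after many random trials. They remark that the conditions on $S_n$ under which $\tr(e^{-A}S_n)$ is convex appear not to have been studied.

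The global form of this question has a short answer: $S_n$ must be a multiple of $I$ (Corollary \ref{Cor:global}). Our main concern is the local form. How far from $S_n$ must one go before convexity fails? For $S_n>0$, put
\[
W=\Sigma^{-1/2}S_n\Sigma^{-1/2},
\]
and call $\Sigma$ a \emph{point of nonconvexity} if the Hessian of $l$ at $A=\log\Sigma$ has a negative eigenvalue. Let $\rho_F(S_n)$ and $\rho_\op(S_n)$ be the infima of $\|W-I\|_F$ and $\|W-I\|_\op$ over all such points, with $\inf\emptyset=\infty$. These distances are natural here, since $W$ is a pivot at the true covariance matrix and $\frac n2\|W-I\|_F^2$ is Rao's score statistic.

The closest earlier result concerns the parameter $\Sigma$ itself. \citet[Proposition 3.1]{ZUR} show that the Hessian in $\Sigma$ is positive definite exactly when $\Sigma<2S_n$, that is, when $W>I/2$. Both radii then equal $1/2$, whatever the dimension and the data. One might expect similar behavior from $\log\Sigma$, which lies between $\Sigma$ and $\Sigma^{-1}$ in the power family. This turns out to be true in only one of the two norms.
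\begin{center}
\begin{tabular}{c|c|c}
Parameter & Frobenius radius & Operator norm radius\\ \hline
$\Sigma^{-1}$ & $\infty$ & $\infty$\\
$\Sigma$ & $1/2$ & $1/2$\\
$\log\Sigma$, with $S_n\not\propto I$ & between $1/\sqrt2$ and $1$ & $\{\pi+o(1)\}/\log q$ in the worst case
\end{tabular}
\end{center}
The last row is the subject of this paper, and each of its three constants is sharp. We are not aware of an earlier lower bound on either radius which is uniform in $S_n$.

Section \ref{Sec:Hess} puts the Hessian in a form suited to both norms. The two radii are found in sections \ref{Sec:Frob} and \ref{Sec:Op}. Section \ref{Sec:Pen} examines how much of the uniqueness theory of \cite{TY} survives without orthogonal invariance, and section \ref{Sec:Ex} converts the radii into sample sizes. All proofs are in the appendix. Throughout, $C$ is an absolute constant whose value may change, $\|\cdot\|_*$ is the trace norm, and $|\cdot|$ is the Euclidean norm.

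\section{The Hessian on the Log Scale}\label{Sec:Hess}

Write $f[x,y]=\{f(x)-f(y)\}/(x-y)$, with $f[x,x]=f'(x)$, and let
\[
\gamma(x)=x\coth(x/2),\qquad \nu(x)=\{1+\gamma'(x)\}/2 .
\]
The function $\gamma$ is even and smooth, with $\gamma(x)=|x|+2|x|/(e^{|x|}-1)$. It is convex, since $\gamma''(x)=\{(x/2)\coth(x/2)-1\}/\sinh^2(x/2)>0$. Hence $\nu$ increases strictly from $0$ to $1$, and
\begin{equation}\label{eq:nu}
\nu(x)+\nu(-x)=1 .
\end{equation}
After an orthogonal change of basis, applied also to $S_n$, we may take $A=\diag(a_1,\dots,a_q)$. Define
\[
N_k(i,j)=\tfrac12\{1+\gamma[a_i-a_k,\,a_j-a_k]\}.
\]
This is the average of $\nu$ over the interval with endpoints $a_i-a_k$ and $a_j-a_k$, and so it lies in $(0,1)$.

\begin{lemma}\label{Lem:Hess}
Let $S_n\ge0$ and let $H$ be symmetric. Define the symmetric matrices $X$ and $T=T(a,X)$ by
\[
X_{ik}=\frac{\sinh\{(a_i-a_k)/2\}}{(a_i-a_k)/2}\,H_{ik},\qquad
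T_{ij}=2\sum_{k}X_{ik}X_{jk}N_k(i,j),
\]
with the ratio read as $1$ when $a_i=a_k$. Then
\begin{equation}\label{eq:Hess}
\frac{d^2}{dt^2}\,l(A+tH)\Big|_{t=0}=\tr(WT)=\|X\|_F^2+\tr\{(W-I)T\}.
\end{equation}
\end{lemma}

The map $H\mapsto X$ is a bijection. The first term in \eqref{eq:Hess} is proportional to the Fisher information, and the second is the departure of the observed information from it. By duality, the Frobenius radius is governed by the size of $\|T\|_F$ relative to $\|X\|_F^2$, and the operator norm radius by that of $\|T\|_*$.

\section{The Frobenius Radius}\label{Sec:Frob}

\begin{theorem}\label{Thm:F} Let $S_n>0$.
\begin{enumerate}
\item[(i)] The Hessian of $l$ is positive definite wherever $\|W-I\|_F\le1/\sqrt2$.
\item[(ii)] If $S_n$ is not a multiple of $I$, then $\rho_F(S_n)<1$.
\item[(iii)] Neither constant can be improved. The infimum of $\rho_F(S_n)$ over matrices of order $q$ is at most $q/\{\sqrt2\,(q-1)\}$. For fixed $q$, $\rho_F(S_n)\to1$ as $S_n\to I$ through matrices which are not multiples of $I$.
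\end{enumerate}
\end{theorem}

Part (i) is the inequality $\|T\|_F<\sqrt2\,\|X\|_F^2$ for $X\neq0$. Bounding each $N_k(i,j)$ by one gives only the constant $2$. The sharp constant comes from the symmetry of $X$, which allows the terms of $\|T\|_F^2$ to be paired so that \eqref{eq:nu} applies.

Part (ii) shows that nearly spherical data do not help much. The radius is infinite at $S_n=I$, but every nonspherical perturbation brings it below $1$. The same construction settles the global question, for singular $S_n$ as well.

\begin{corollary}\label{Cor:global}
For $S_n\ge0$, the function $\tr(e^{-A}S_n)$ is convex in $A$ if and only if $S_n$ is a multiple of $I$. For any other $S_n\ge 0$, no quadratic penalty on $A$ makes the penalized loss convex.
\end{corollary}

This applies, for every value of the tuning constant, to the objective functions of \cite{DT} and \cite{Yu} and to the shape version of \cite{TY}.

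\section{The Operator Norm Radius}\label{Sec:Op}

For $q\ge3$ and $\exp(e^2)\le\kappa\le\infty$, let $\rho(q,\kappa)$ be the infimum of $\rho_\op(S_n)$ over all $S_n>0$ of order $q$ with condition number at most $\kappa$.

\begin{theorem}\label{Thm:op} Let $M=\min\{q,\log\log\kappa\}$. Then
\begin{enumerate}
\item[(i)] $\displaystyle \frac1\pi\log M-C\ \le\ \frac1{\rho(q,\kappa)}\ \le\ \frac2\pi\log M+C$,
\item[(ii)] $\displaystyle \frac1{\rho(q,\infty)}\ \le\ \frac1\pi\log q+C\log\log q$.
\end{enumerate}
In particular, $\rho(q,\infty)\sim\pi/\log q$ as $q\to\infty$.
\end{theorem}

Thus no condition of the form $(1-\delta)\Sigma\le S_n\le(1+\delta)\Sigma$, with $\delta>0$ fixed, guarantees convexity in all dimensions. The obstruction requires extreme conditioning, though. With the dimension unrestricted, the worst-case radius decays only like $1/\log\log\log\kappa$. We have not determined the leading constant in that regime, where (i) leaves a factor of two.

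The logarithms arise because $\gamma(x)$ resembles $|x|$, which is not operator Lipschitz \citep{Kato,Davies}. \cite{AP} found the iterated logarithm in the operator modulus of continuity of $|x|$. Lemma \ref{Lem:Schur} below is a version of these estimates for $\gamma$, in a form which retains the leading constant. It uses the computation by \cite{Mathias} of the norm of triangular truncation. Treating a second derivative one column at a time, as a family of Schur multipliers, is as in \cite{Coine}.

Define the \emph{scale} of $x\in\R$ by $m(x)=0$ if $|x|<2$, and by $2^{m(x)}\le|x|<2^{m(x)+1}$ otherwise. Let $\sigma(x)=1$ for $x\ge0$ and $\sigma(x)=-1$ for $x<0$. For a kernel $K$, let $\|K\|_{\mathfrak m}$ be the least $c$ such that
\[
\big\|\{u_iK(x_i,y_j)v_j\}_{ij}\big\|_*\le c\,|u|\,|v|
\]
for all finite families of points $x_i,y_j$ and all vectors $u,v$.

\begin{lemma}\label{Lem:Schur}
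There is a kernel $K$ with $\|K\|_{\mathfrak m}\le C$ such that, for all real $x$ and $y$,
\begin{equation}\label{eq:dec}
\gamma[x,y]=\tfrac12\{\sigma(x)-\sigma(y)\}\,\sgn\{m(x)-m(y)\}+K(x,y).
\end{equation}
Moreover, if the points $y_j$ with $v_j\ne0$ occupy at most $p$ scales, then for arbitrary $x_i$,
\begin{equation}\label{eq:mult}
\big\|\{u_i\gamma[x_i,y_j]v_j\}_{ij}\big\|_*\le\Big(\frac2\pi\log p+C\Big)|u|\,|v| .
\end{equation}
\end{lemma}

Applied directly, \eqref{eq:mult} gives the constant $2/\pi$. To reach $1/\pi$ we again use the symmetry of $X$. Each off-diagonal entry appears in two columns, and a counting argument shows that in at least one of them it belongs to a set of only $O(\log q)$ scales.

\section{Penalties without Orthogonal Invariance}\label{Sec:Pen}

Let $G$ be a lower semicontinuous convex function of $A$, with values in $[0,\infty]$ and not identically infinite. The tuning constant is absorbed into $G$. Allowing infinite values covers maximum likelihood under closed convex constraints on $\log\Sigma$. Call $A$ a \emph{critical point} of $l+G$ if $-\nabla l(A)\in\partial G(A)$. For $S_n>0$, define the deviance
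\[
D(A)=l(A)-l(\log S_n)=\tr W-\log\det W-q .
\]
Its sublevel sets are compact, so $l+G$ attains its minimum.

\begin{theorem}\label{Thm:unique} Let $S_n>0$ and $r_0=2^{-1/2}-\log(1+2^{-1/2})=0.1723\ldots$
\begin{enumerate}
\item[(i)] Every critical point of $l+G$ with $\|W-I\|_F\le1/\sqrt2$ is an isolated critical point and a strict local minimum. No larger constant has this property for all $q$, $S_n$ and $G$.
\item[(ii)] The set $\{A:D(A)\le r_0\}$ is convex, and $l$ is strictly convex on it. If $\min(D+G)\le r_0$, then the minimizer is unique and is the only critical point in this set.
\item[(iii)] For every $r>\log2$, there are $S_n$ and $G$, with $q=2$, such that $\min(D+G)<r$ and the minimum is attained at two points.
\end{enumerate}
\end{theorem}

The condition in (ii) can be verified by exhibiting any one $A$ with $D(A)+G(A)\le r_0$. The best constant for uniqueness lies between $r_0$ and $\log2$, and we have not found its value. The next result needs no condition on the fit, and its threshold is exact.

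\begin{theorem}\label{Thm:Lip}
Suppose $G$ is finite and $|G(A)-G(A')|\le c\|A-A'\|_F$ for all $A$ and $A'$. If $c<1$, then for every $S_n>0$ the function $l+G$ has exactly one critical point, which is its global minimizer. For every $c>1$, there are such a $G$ and an $S_n>0$ of order $2$ for which $l+G$ has more than one critical point.
\end{theorem}

The first half follows from the operator concavity of the logarithm, a device used on a related variational problem by \cite{BFT}. The second half shows that the uniqueness of the critical point, which \cite{TY} prove for all invariant convex penalties, does not extend to the non-invariant ones.

\section{An Example: Confidence Regions}\label{Sec:Ex}

Let $S_n=n^{-1}\sum_i x_ix_i^\tran$ for a random sample from $N_q(0,\Sigma_0)$, and let $W_0=\Sigma_0^{-1/2}S_n\Sigma_0^{-1/2}$. Fix $0<\alpha<1$. For either norm, let $t$ be the $1-\alpha$ quantile of the pivot $\|W_0-I\|$. Then $\mathcal B=\{\Sigma:\|W-I\|\le t\}$ is an exact confidence region. We ask when the Hessian of $l$ is positive definite at each of its points. Put
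\[
n^*=2q^2\quad\text{for the Frobenius norm},\qquad n^*=\frac4{\pi^2}\,q\log^2q\quad\text{for the operator norm}.
\]

\begin{theorem}\label{Thm:n} Fix $0<\epsilon<1$, and let $q\to\infty$ with $n/q\to\infty$. For either norm, the following hold.
\begin{enumerate}
\item[(i)] If $n\ge(1+\epsilon)n^*$, then for all large $q$ and every $S_n>0$, the Hessian is positive definite throughout $\mathcal B$.
\item[(ii)] If $n\le(1-\epsilon)n^*$, there is a sequence of matrices $\Sigma_0$ for which $\mathcal B$ contains a point of nonconvexity with probability tending to one.
\end{enumerate}
For the Frobenius norm, if $n\le(1-\epsilon)q^2$ and $q$ is large, then $\mathcal B$ contains a point of nonconvexity almost surely, for every $\Sigma_0$.
\end{theorem}

The matrices $\Sigma_0$ in (ii) are very ill-conditioned, and in the operator norm Theorem \ref{Thm:op} shows that this is unavoidable near the threshold. For the parameter $\Sigma$, by comparison, the operator norm region lies in the domain of convexity once $n$ exceeds a constant multiple of $q$.

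Theorem \ref{Thm:unique} also has a sampling consequence. If $q\to\infty$ and $n\ge3q^2$, then \eqref{eq:rmt} below gives $D(\log\Sigma_0)=\{1+o_P(1)\}q^2/(2n)\le1/6+o_P(1)$, and $1/6<r_0$. So, with probability tending to one, the maximum likelihood estimate is unique in every closed convex model for $\log\Sigma$ which contains $\log\Sigma_0$, simultaneously.

\section{Appendix: Proofs and Technical Details}

\subsection*{\small\emph{Proof of Lemma \ref{Lem:Hess}}}
By the Daleckii--Krein formula \citep[see][]{Bhatia}, the $(i,j)$ entry of the second derivative of $e^{-A-tH}$ at $t=0$ is
\[
2\sum_k\exp[-a_i,-a_k,-a_j]\,H_{ik}H_{jk},
\]
where the brackets denote a second divided difference. Put $x=a_k-a_i$, $y=a_k-a_j$ and $\varphi(x)=(e^x-1)/x$. The divided difference equals $e^{-a_k}\varphi[x,y]$. Since $1/\varphi(x)=\{\gamma(x)-x\}/2$ and $\gamma$ is even,
\[
2\varphi[x,y]=\varphi(x)\varphi(y)(1-\gamma[x,y])=2\varphi(x)\varphi(y)N_k(i,j).
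\]
Also $e^{-a_k}(S_n)_{ij}=W_{ij}e^{-x/2}e^{-y/2}$ and $e^{-x/2}\varphi(x)H_{ik}=X_{ik}$. Multiplying by $(S_n)_{ij}$ and summing gives $\tr(WT)$. Finally, $\tr T=2\sum_{i,k}X_{ik}^2\,\nu(a_i-a_k)=\|X\|_F^2$, by \eqref{eq:nu} and the symmetry of $X$. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thm:F} and Corollary \ref{Cor:global}}}
(i) Let $w_{ijkh}=|X_{ik}X_{jk}X_{ih}X_{jh}|$. This weight is unchanged when the pairs $(i,j)$ and $(k,h)$ are exchanged. Hence
\[
\|T\|_F^2\le4\sum_{i,j,k,h}w_{ijkh}N_k(i,j)N_h(i,j)=2\sum_{i,j,k,h}w_{ijkh}\,\omega_{ijkh},
\]
where
\[
\omega_{ijkh}=N_k(i,j)N_h(i,j)+N_i(k,h)N_j(k,h).
\]
We claim that $\omega_{ijkh}<1$. As $\omega$ is symmetric in $i,j$ and in $k,h$, we may suppose $a_i\ge a_j$ and $a_k\ge a_h$. Since $\nu$ is increasing, $N_k(i,j)\le\nu(a_i-a_k)$ and $N_i(k,h)\le\nu(a_k-a_i)$. These two bounds sum to one by \eqref{eq:nu}, and the other two factors are less than one. This proves the claim.

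Let $Y$ be the symmetric matrix with entries $|X_{ik}|$. Then $\sum w_{ijkh}=\tr Y^4\le(\tr Y^2)^2=\|X\|_F^4$. So $\|T\|_F<\sqrt2\,\|X\|_F^2$ for $X\ne0$, and (i) follows from \eqref{eq:Hess} and the Cauchy--Schwarz inequality.

(ii) Let $S_n\ge0$ have two distinct eigenvalues. In a suitable orthonormal basis, $S_n=S'\oplus S''$ with $S'$ of order $2$ and $S'_{12}\ne0$. Take $\Sigma=c\,\diag(1,e^L)\oplus\Sigma''$, where $c>0$ and $\Sigma''>0$. Let $X$ vanish except for $X_{12}=X_{21}=1$ and $X_{22}=-\sgn(S'_{12})$. Then
\[
c\,\tr(WT)=2S'_{11}\nu(-L)+e^{-L}S'_{22}\{2\nu(L)+1\}-4e^{-L/2}|S'_{12}|\,N_2(1,2).
\]
Here $\nu(-L)=O(Le^{-L})$ and $N_2(1,2)=1/L-1/(e^L-1)$. The right side is therefore negative for large $L$. Fix such an $L$.

If $S_n>0$, choose $\Sigma''=S''$, so that $W=c^{-1}W'\oplus I$ for a fixed $W'>0$ of order $2$. For the best choice of $c$,
\[
\|W-I\|_F^2=2-(\tr W')^2/\tr(W'^2)<1 .
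\]
This proves (ii). For any $S_n\ge0$ as above, the direction $H$ does not depend on $c$, and the second derivative tends to $-\infty$ as $c\to0$. A quadratic penalty adds only a constant to it. This proves the negative assertions of the corollary. When $S_n=I$, the matrix $W=e^{-A}$ is diagonal, and $\tr(WT)=2\sum_{i,k}W_{ii}X_{ik}^2\nu(a_i-a_k)>0$ for $X\neq0$. This gives the remaining assertion.

(iii) Fix $\rho<1$. The pairs $(S_n,\Sigma)$ with $\|S_n-I\|_\op\le1/2$ and $\|W-I\|_F\le\rho$ form a compact set, and the Hessian is positive definite at those with $S_n=I$. By continuity, $\rho_F(S_n)\ge\rho$ for $S_n$ near $I$. Together with (ii), this gives $\rho_F(S_n)\to1$.

For the other claim, let every entry of $X$ equal $1/q$, so that $\|X\|_F=1$. Let $a_i^*=R^i$, and consider any $a$ with $\max_i|a_i-a_i^*|\le3$. Since $\gamma(x)=|x|+O(1)$ and $\gamma'(\infty)=1$, we have $N_k(i,j)\to1$ as $R\to\infty$ whenever $k<\max(i,j)$, uniformly in such $a$. All terms of $T_{ij}$ are positive, and so
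\[
T_{ij}\ge2B_{ij}/q^2-o(1),\qquad\text{where } B_{ij}=\max(i,j)-1 .
\]
Now $\|B\|_F^2=\sum_{m=1}^q(2m-1)(m-1)^2>q^2(q-1)^2/2$. With $E=B/\|B\|_F$ and $R$ large, it follows that
\begin{equation}\label{eq:exF}
\tr\{E\,T(a,X)\}\ge\sqrt2\,(1-1/q)\qquad\text{whenever }\max_i|a_i-a_i^*|\le3 .
\end{equation}
Let $q/\{\sqrt2(q-1)\}<\rho<1$, and set $W=I-\rho E>0$ and $S_n=e^{A/2}We^{A/2}$. Then \eqref{eq:Hess} is negative, so $\rho_F(S_n)\le\rho$. This covers $q\ge4$. For $q\le3$ the stated bound exceeds one and follows from (ii). \qed

\subsection*{\small\emph{Proof of Lemma \ref{Lem:Schur}}}
We use the following bound, which comes from the triangle and Cauchy--Schwarz inequalities:
\begin{equation}\label{eq:fact}
\Big\|\sum_rf_r(x)g_r(y)\Big\|_{\mathfrak m}^2\le\sup_x\sum_r|f_r(x)|^2\cdot\sup_y\sum_r|g_r(y)|^2 .
\end{equation}
For $r\ge1$, put $c_r=2\pi r$, $\phi_r(x)=4x/(x^2+c_r^2)$ and $\chi_r(y)=c_r^2/(y^2+c_r^2)$. The partial fraction expansion $\coth(x/2)=2/x+\sum_r\phi_r(x)$ gives $\gamma(x)=2+4\sum_r\{1-\chi_r(x)\}$. Therefore
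\[
\gamma[x,y]=\Gamma(x,y)+\Gamma(y,x),\qquad\text{where } \Gamma(x,y)=\sum_r\phi_r(x)\chi_r(y).
\]
We simplify $\Gamma$ in two steps, each at the cost of a kernel of bounded norm.

First, let $e_r(y)=\chi_r(y)-1\{r\ge2^{m(y)}\}$. Then $|e_r(y)|\le C4^{m(y)}/r^2$ for $r\ge2^{m(y)}$, and $|e_r(y)|\le Cr^2/4^{m(y)}$ otherwise. So $\sum_re_r(y)^2/r\le C$. Splitting the sum at $r=|x|$ shows also that $\sum_rr\phi_r(x)^2\le C$. By \eqref{eq:fact}, we may replace $\Gamma(x,y)$ by $\Phi(x,m(y))$, where $\Phi(x,m)=\sum_{r\ge2^m}\phi_r(x)$.

Second, if $m\ge m(x)$, then $|\Phi(x,m)|\le C|x|2^{-m}\le C2^{m(x)-m}$. If $m<m(x)$, then $|x|\ge2^{m(x)}$ and
\[
|\Phi(x,m)-\sigma(x)|\le|\coth(x/2)-\sigma(x)|+\frac2{|x|}+\frac{4\cdot2^m}{|x|}\le C2^{m-m(x)} .
\]
Thus $f_m(x)=\Phi(x,m)-\sigma(x)1\{m(x)>m\}$ satisfies $\sum_mf_m(x)^2\le C$. Applying \eqref{eq:fact} with $g_m(y)=1\{m(y)=m\}$, we may replace $\Phi(x,m(y))$ by $\sigma(x)1\{m(x)>m(y)\}$.

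Adding the transposed kernel, we find that $\gamma[x,y]$ differs by a kernel of bounded norm from
\[
\tfrac12\{\sigma(x)-\sigma(y)\}\,\sgn\{m(x)-m(y)\}+\tfrac12\{\sigma(x)+\sigma(y)\}\,1\{m(x)\ne m(y)\}.
\]
By \eqref{eq:fact}, the kernels $1$ and $1\{m(x)=m(y)\}$ have norm at most one. Multiplication by $\sigma(x)$ or $\sigma(y)$ preserves norms. So the second term has norm at most $2$, which proves \eqref{eq:dec}.

Next let $J_p=\{\sgn(i-j)\}$ be of order $p$. For each of the $p$ roots of $z^p=-1$, summing two geometric series shows that $(z,\dots,z^p)^\tran$ is an eigenvector of $J_p$ with eigenvalue $(z+1)/(z-1)$. These eigenvectors are orthogonal, and so
\begin{equation}\label{eq:J}
\|J_p\|_*=p\,s_p,\qquad s_p=\frac1p\sum_{r=1}^p\Big|\cot\frac{(2r-1)\pi}{2p}\Big|=\frac2\pi\log p+O(1).
\end{equation}
Their entries all have modulus one. Hence the spectral expansion of $J_p$ and \eqref{eq:fact} show that the kernel $\sgn(i-j)$ on $\{1,\dots,p\}$ has norm at most $s_p$.

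Finally, suppose the relevant $y_j$ occupy at most $p$ scales. These scales and the gaps around them divide the integers into at most $2p+1$ ordered classes, and $\sgn\{m(x_i)-m(y_j)\}$ equals the sign of the difference of the class labels. So \eqref{eq:dec} gives \eqref{eq:mult} with the constant $s_{2p+1}+C$. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thm:op}}}
Normalize so that $\|X\|_F=1$. Let $\xi_k$ be the $k$th column of $X$, and let $Q_k(u,v)$ be the matrix with entries $u_i\gamma[a_i-a_k,a_j-a_k]v_j$. Then
\[
T=X^2+\sum_kQ_k(\xi_k,\xi_k),\qquad\|X^2\|_*=1 .
\]
By \eqref{eq:Hess}, the second derivative is positive whenever $\|W-I\|_\op\|T\|_*<1$.

\emph{The upper bound in (i).} We need only consider points with $\|W-I\|_\op\le1/2$. There the condition number of $\Sigma$ is at most $3\kappa$, so $|a_i-a_k|\le\log(3\kappa)$. For each $k$, the differences $a_i-a_k$ thus occupy at most $\min\{q,1+\log_2\log(3\kappa)\}\le CM$ scales. By \eqref{eq:mult}, $\|T\|_*\le(2/\pi)\log M+C$.

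\emph{The upper bound in (ii).} Let $b_k(m)$ be the number of indices $j$ with $|a_j-a_k|<2^m$. Say that the scale $m$ is \emph{special} for $k$ if $m=0$, or if $m\ge1$ and $b_k(m+2)\ge2b_k(m-1)$. Since $b_k$ is nondecreasing and $1\le b_k\le q$,
\[
\sum_{m\ge1}\log_2\frac{b_k(m+2)}{b_k(m-1)}\le3\log_2q .
\]
So each $k$ has at most $1+3\log_2q$ special scales.

For any $i$ and $k$, the scale $m=m(a_i-a_k)$ is special for at least one of them. This is clear if $m=0$. If $m\ge1$, the open intervals of radius $2^{m-1}$ about $a_i$ and $a_k$ are disjoint, and both lie within distance $2^{m+2}$ of either center. Hence $b_i(m+2)$ and $b_k(m+2)$ are both at least $b_i(m-1)+b_k(m-1)$. So $m$ is special for the index with the smaller count at $m-1$.

Write $\xi_k=u_k+v_k$, where $v_k$ retains those entries $X_{ik}$ for which $m(a_i-a_k)$ is special for $k$. No diagonal entry of $X$ appears in the $u_k$, and at most one of $X_{ik}$ and $X_{ki}$ does. Therefore $\sum_k|u_k|^2\le1/2$. Now
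\[
Q_k(\xi_k,\xi_k)=Q_k(u_k,u_k)+Q_k(\xi_k,v_k)+Q_k(u_k,v_k)^\tran .
\]
Apply \eqref{eq:mult} with $p=q$ to the first term, and with $p\le1+3\log_2q$ to the other two. Summing over $k$ gives
\begin{equation}\label{eq:Ttr}
\|T\|_*\le1+\frac12\Big(\frac2\pi\log q+C\Big)+C\log\log q\le\frac1\pi\log q+C\log\log q .
\end{equation}

\emph{The lower bound.} We may assume that $M$ is large. Let $p=\lfloor M/3\rfloor$, and label $2p+1\le q$ of the coordinates by $-p,\dots,p$. Set
\[
a_0^*=0,\qquad a^*_{\pm j}=\pm3\cdot2^{j+3},\qquad X_{0,\pm j}=X_{\pm j,0}=\frac1{2\sqrt p}\qquad(1\le j\le p).
\]
All other entries of $X$ are zero, so $\|X\|_F=1$, and the other coordinates of $a^*$ are arbitrary. If $\max_i|a_i-a_i^*|\le3$, then $a_{\pm j}-a_0$ has sign $\pm$ and scale $j+4$. By \eqref{eq:dec}, for $1\le i,j\le p$,
\[
T_{i,-j}=\frac1{4p}\big\{\sgn(i-j)+1+K(a_i-a_0,\,a_{-j}-a_0)\big\}.
\]
The matrix with entries $1+K(a_i-a_0,a_{-j}-a_0)$ has trace norm at most $Cp$. Choose an orthogonal matrix $U$ with $\tr(U^\tran J_p)=\|J_p\|_*$. Let $E_{i,-j}=E_{-j,i}=U_{ij}$, with all other entries of $E$ zero. Then $\|E\|_\op=1$, and by \eqref{eq:J},
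\begin{equation}\label{eq:exop}
\tr\{E\,T(a,X)\}\ge\frac{2}{4p}(p\,s_p-Cp)\ge\frac1\pi\log M-C\qquad\text{whenever }\max_i|a_i-a_i^*|\le3 .
\end{equation}
Let $\tau$ denote this lower bound, which exceeds $2$ for large $M$. Take $a=a^*$, with the remaining coordinates equal to zero. For $1/\tau<\rho\le1/2$, put $W=I-\rho E$ and $S_n=e^{A/2}We^{A/2}$. Then \eqref{eq:Hess} is negative, so $\rho_\op(S_n)\le\rho$. The condition number of $S_n$ is at most $3\exp(3\cdot2^{p+4})$, which is at most $\kappa$ because $\log\log\kappa\ge3p$ and $p$ is large. Letting $\rho$ decrease to $1/\tau$ completes the proof. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thm:unique}}}
(i) By Theorem \ref{Thm:F}, $l+G$ is strictly convex on a ball about the critical point. This gives the first claim. Conversely, let $A_0$ correspond to any point of nonconvexity, and take
\begin{equation}\label{eq:G}
G(A)=\max\big[0,\;1-\tr\{\nabla l(A_0)(A-A_0)\}\big].
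\end{equation}
This penalty is affine near $A_0$, and $A_0$ is a critical point of $l+G$ but not a local minimum. Theorem \ref{Thm:F}(iii) supplies such points with $\|W-I\|_F$ arbitrarily close to $1/\sqrt2$.

(ii) Let $g(x)=x-\log(1+x)$. Then $g(x)\ge g(|x|)$ for $x>-1$, and $g(x)/x^2$ is decreasing for $x>0$. Summing over the eigenvalues of $W-I$ gives $D\ge g(\|W-I\|_F)$. Since $r_0=g(1/\sqrt2)$, the Hessian is positive definite on $\mathcal C=\{A:D(A)\le r_0\}$.

Convexity of $\mathcal C$ follows by the usual local-to-global argument of Tietze and Nakajima. The set $\mathcal C$ is closed. It is connected, being a continuous image of a convex set of matrices $\Sigma^{-1}$. Let $\mathcal P$ consist of the pairs in $\mathcal C\times\mathcal C$ whose joining segment lies in $\mathcal C$. Then $\mathcal P$ is closed and nonempty. It is also relatively open. Indeed, the Hessian is positive definite near any segment contained in $\mathcal C$, so on each nearby segment $D$ is convex and is bounded by its larger endpoint value. Hence $\mathcal P=\mathcal C\times\mathcal C$.

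If $\min(D+G)\le r_0$, then every minimizer lies in $\mathcal C$, since $G\ge0$. On $\mathcal C$ the function $D+G$ is strictly convex. So it has one minimizer there, and any critical point in $\mathcal C$ is that minimizer.

(iii) Let $a=(0,L)$, and let $W$ have unit diagonal and off-diagonal entry $w$, with $1/2<w^2<1-e^{-r}$. Put $S_n=e^{A/2}We^{A/2}$, so that $D(A)=-\log(1-w^2)<r$. For $X_{11}=-2w$, $X_{12}=1$ and $X_{22}=0$, we have $\tr(WT)\to2-4w^2<0$ as $L\to\infty$. Hence, for large $L$, there is a short segment through $A$ on which $D$ is strictly concave and less than $r$. Let $G$ be infinite off this segment. On it, let $G$ be the nonnegative affine function which vanishes at one end and makes $D+G$ equal at the two ends. Both ends are then minimizers, with value less than $r$. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thm:Lip}}}
Let $c<1$ and $F(A)=\tr A+G(A)$. If $A'\le A$ and $A'\ne A$, then
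\[
F(A)-F(A')\ge\tr(A-A')-c\|A-A'\|_F>0 .
\]
For distinct positive definite $\Theta_0,\Theta_1$ and $0<t<1$, the operator concavity of the logarithm \citep{Bhatia} gives
\[
-\log\{(1-t)\Theta_0+t\Theta_1\}\le-(1-t)\log\Theta_0-t\log\Theta_1 .
\]
The two sides differ, because $\log\det$ is strictly concave. As $F$ is convex and strictly increasing, $l+G=\tr(\Theta S_n)+F(-\log\Theta)$ is strictly convex in $\Theta=\Sigma^{-1}$. At a critical point all one-sided directional derivatives are nonnegative. This property is preserved by the smooth change of variable, since $G$ is Lipschitz. So the only critical point is the unique minimizer.

Now let $c>1$. Take $A_0=\diag(0,\delta)$, $W=vv^\tran$ with $v=(1,1)^\tran/\sqrt2$, and $S_n=e^{A_0/2}We^{A_0/2}$. Put $\mu(x)=(1+\gamma[0,x])/2$. Since $\gamma(x)=2+x^2/6+O(x^4)$,
\[
\nu(x)=\tfrac12+x/6+O(x^3),\qquad\mu(x)=\tfrac12+x/12+O(x^3).
\]
For $X_{12}=1$, $X_{11}=-2\mu(\delta)$ and $X_{22}=-2\mu(-\delta)$, we obtain
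\[
\tr(WT)=\nu(\delta)-2\mu(\delta)^2+\nu(-\delta)-2\mu(-\delta)^2=-\delta^2/36+O(\delta^3).
\]
Also $\nabla l(A_0)\to I-vv^\tran$ as $\delta\to0$, and this limit has Frobenius norm one. So for small $\delta>0$ the Hessian has a negative direction and $\|\nabla l(A_0)\|_F<c$. Both properties persist when a small multiple of $I$ is added to $S_n$. The penalty \eqref{eq:G} is then $c$-Lipschitz and makes $A_0$ a critical point which is not a local minimum. A global minimizer is a second critical point. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thm:n}}}
We use two standard facts. When $q\to\infty$ and $q/n\to0$, the empirical spectral distribution of $\sqrt{n/q}\,(W_0-I)$ converges to the semicircle law on $[-2,2]$ \citep{BY}. With probability at least $1-2e^{-u^2/2}$, the eigenvalues of $W_0^{1/2}$ lie within $(\sqrt q+u)/\sqrt n$ of one \citep[Theorem II.13]{DS}. Together these give
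\begin{equation}\label{eq:rmt}
\|W_0-I\|_\op=\{2+o_P(1)\}\sqrt{q/n},\qquad\|W_0-I\|_F=\{1+o_P(1)\}\,q/\sqrt n .
\end{equation}
Hence $t\sim2\sqrt{q/n}$ for the operator norm and $t\sim q/\sqrt n$ for the Frobenius norm. Part (i) now follows from Theorem \ref{Thm:F}(i) and \eqref{eq:Ttr}. The final assertion follows from Theorem \ref{Thm:F}(ii), because $t>1$ and almost surely $S_n\not\propto I$.

For (ii), take $a^*$, $X$ and $E$ from \eqref{eq:exF}, or from \eqref{eq:exop} with $M=q$, according to the norm. Let $\tau$ be the lower bound in that display. We may arrange that any two coordinates of $a^*$ differ by more than $6$. For large $q$, the hypothesis on $n$ allows a choice of $\rho$ with $1/\tau<\rho\le\min(t,4/5)$. Put $W=I-\rho E$. Its eigenvalues lie in $[1/5,9/5]\subset[e^{-2},e^2]$.

Let $\Sigma_0=\diag(e^{a_i^*})$. With probability tending to one, $\Sigma_0/2\le S_n\le2\Sigma_0$. The logarithms $\theta_i$ of the eigenvalues of $S_n$, listed in the same order as the $a_i^*$, then satisfy $|\theta_i-a_i^*|\le1$.

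Consider the cube $\max_i|a_i-\theta_i|\le2$, on which the $a_i$ keep this order. Let $\psi_i(a)$ be the log-eigenvalue of $e^{A/2}We^{A/2}$ with the same rank as $a_i$. By Weyl's monotonicity theorem, $|\psi_i(a)-a_i|\le2$. So $a\mapsto\theta+a-\psi(a)$ maps the cube continuously into itself. Brouwer's theorem gives a point $a$ of the cube with $\psi(a)=\theta$.

Consequently $S_n=Pe^{A/2}We^{A/2}P^\tran$ for some orthogonal $P$. The matrix $\Sigma=Pe^AP^\tran$ lies in $\mathcal B$, since $\|W-I\|=\rho\le t$. As $\max_i|a_i-a_i^*|\le3$, the second derivative \eqref{eq:Hess} there is at most $1-\rho\tau<0$. \qed

\end{document}
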